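# Sharp Limits to Assessing Relative Volatility under a Rough Skewness Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the relative volatility of a Brownian semistationary process can be estimated from equidistant observations with mesh $1/n$ when the skewness term is not negligible. The Brownian and skewness terms have known gamma kernels with shape parameters $\nu\in(\frac12,\frac32)$ and $\eta>0$. The integrand of the skewness term is bounded. The volatility is bounded away from zero and infinity and is $\frac12$-Hölder in all moments.

For $\nu-\frac12<\eta<\nu$ the minimax error has order $n^{-(\eta-\nu+1/2)}/\sqrt{\log n}$. For $\eta=\nu-\frac12$ it has order $1/\log n$, and for smaller $\eta$ no consistent estimator exists. In the first two cases we find the exact constant. Requiring the integrand to be adapted changes neither the rates nor the constant at $\eta=\nu-\frac12$. The upper bounds come from a self-scaling statistic built from ranges of fractional differences. For $\nu<1$ we also show that realised relative power variations miss these rates, and that the published negligibility condition for their central limit theorem is insufficient for every power $p>1$.

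## 1 Introduction

Volatility is measured through the small-scale fluctuations of a process, on the understanding that the other components of the model are too smooth to matter at that scale. The accuracy of the measurement depends on how far this is true.

A Brownian semistationary ($\mathcal{BSS}$) process (Barndorff-Nielsen and Schmiegel, 2009) is the sum of a volatility-modulated Brownian moving average and a *skewness term*. Barndorff-Nielsen, Pakkanen and Schmiegel (2014), henceforth BPS, introduced the *relative volatility* of such a process and estimated it by realised relative power variations of order $p$. Their Lemma C.1 treats a skewness term obtained by integrating a measurable, locally bounded process against a gamma kernel of shape $\eta$. If $\nu$ is the shape of the Brownian kernel, their criteria for neglecting this term are

$$\min\{\eta,1\}>\nu-\tfrac12\quad\text{(consistency)},\qquad \min\{\eta,1\}>\nu-\tfrac{p-1}{2p}\quad\text{(central limit theorem)}.\tag{1.1}$$

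We ask how far these results can be improved by any estimator, when the kernels are known and Assumption 2.1 below holds. The first criterion can be extended to equality and no further. At equality the minimax error is of order $1/\log n$. The second criterion has to be strengthened for $p>1$, since no estimator attains the rate $n^{-1/2}$ uniformly when $\eta<\nu$. Throughout $\nu-\frac12\le\eta<\nu$ we find the minimax error up to a factor $1+o(1)$.

The optimal method uses extremes. After fractional differencing, the skewness term can displace each observation by at most a fixed amount, whereas a change of volatility moves the largest observations most. This leads to *realised relative ranges*.

The closest earlier work that we know of is by Chong, Delerue and Mies (2022). They show that a smoother fractional component, correlated with a semimartingale, biases its variation functionals through a cross term, and they obtain minimax rates in that model. The same cross term is behind our Section 5. Their bias has a structure that allows it to be estimated and removed, which is impossible here. Robustness of $\mathcal{BSS}$ power variations to Hölder perturbations is discussed by Corcuera et al. (2013). Jacod and Reiss (2014) study minimax rates for integrated volatility when the nuisance consists of jumps.

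Ranges were used for semimartingale volatility by Christensen and Podolskij (2007), and order statistics for scale estimation under additive perturbations by González Cázares and Jaramillo (2026). For independent data, related minimax problems are treated by Liu and Loh (2023), Chao and Dobriban (2023) and Kotekal (2024).

Section 2 gives the setting and the main theorem. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 deals with power variations and Section 6 concludes. Two appendices contain estimates for the kernels and for Gaussian ranges.

## 2 Brownian semistationary processes with a rough skewness term

### 2.1 Probabilistic setup

Let $B$ be a two-sided Brownian motion with respect to a filtration $\{\mathcal F_t\}_{t\in\mathbb R}$, and let

$$Y_t=\mu+\int_{-\infty}^t g(t-s)\sigma_s\,dB_s+A_t,\qquad A_t=\int_{-\infty}^t q(t-s)a_s\,ds.$$

The kernels vanish on $(-\infty,0]$, and for $s>0$

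$$g(s)=\frac{s^{\nu-1}e^{-\lambda s}}{\Gamma(\nu)},\qquad q(s)=\frac{s^{\eta-1}e^{-\rho s}}{\Gamma(\eta)}.$$

The parameters $\nu\in(\frac12,\frac32)$ and $\eta,\lambda,\rho>0$ are known. Put

$$H=\nu-\tfrac12,\qquad \kappa=\eta-H.$$

Fix constants $K>0$, $L>1$ and $C_r\ge1$ for $r\ge2$.

**Assumption 2.1.**

1. The process $\sigma$ is continuous and adapted, $L^{-1}\le\sigma\le L$, and $\|\sigma_s-\sigma_u\|_{L^r}\le C_r|s-u|^{1/2}$ for all $s,u\in\mathbb R$ and $r\ge2$.
2. The process $a$ is measurable and $|a|\le K$.

Let $\mathcal M$ be the class of all such models. As in Appendix C of BPS, $a$ need not be adapted. Let $\mathcal M^{\rm ad}$ be the subclass in which $a$ is predictable. Both classes allow $\sigma$ to depend on $B$.

We write $\|\cdot\|_{L^r}$ for norms of random variables, and $\|\cdot\|_1,\|\cdot\|_2$ for norms of functions and sequences. Constants $c,C>0$ depend neither on $n$ nor on the model in $\mathcal M$.

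### 2.2 The minimax error

We observe $Y_0,Y_{1/n},\dots,Y_1$. For fixed $p\ge1$ and $t\in(0,1)$, the relative volatility and its sensitivity are

$$\theta(\sigma)=\frac{\int_0^t\sigma_s^p\,ds}{\int_0^1\sigma_s^p\,ds},\qquad J(\sigma)=\frac{p\int_0^1\sigma_s^{p-1}\,|\mathbf 1_{\{s\le t\}}-\theta(\sigma)|\,ds}{\int_0^1\sigma_s^p\,ds}.$$

To first order, a perturbation of $\sigma$ of uniform size $d$ changes $\theta$ by at most $dJ$. On $\mathcal M$, the factor $J$ is bounded away from zero and infinity, so it affects constants only.

The *minimax error* $\mathcal E_n(\mathcal M)$ is the infimum of those $e>0$ for which some estimator $\hat\theta_n$ satisfies

$$\sup_{\mathcal M}\mathrm P\{|\hat\theta_n-\theta(\sigma)|>eJ(\sigma)\}\le\tfrac14.$$

We define $\mathcal E_n(\mathcal M^{\rm ad})$ in the same way.

Write $(1-z)^\eta=\sum_{i\ge0}\pi_iz^i$. For a sequence $w$ and a function $f$, let $w*f=\sum_iw_if(\cdot-i)$. Set

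$$\varphi(s)=\sum_{i\ge0}\pi_i\frac{(s-i)_+^{\eta-1}}{\Gamma(\eta)},\qquad \chi(s)=\sum_{i\ge0}\pi_i\frac{(s-i)_+^{\nu-1}}{\Gamma(\nu)}.$$

The function $\varphi$ is a fractional B-spline (Unser and Blu, 2000). For $0<\kappa<\frac12$ define

$$\Lambda=\Lambda(\nu,\eta)=\inf_w\frac{\|w*\varphi\|_1}{\|w*\chi\|_2},\tag{2.1}$$

where $w$ ranges over the non-zero, finitely supported real sequences. Lemma 2.4 below shows that $0<\Lambda<\infty$.

**Theorem 2.2.** *Let $p\ge1$ and $t\in(0,1)$. The following hold as $n\to\infty$.*

*(a) If $\nu-\frac12<\eta<\nu$, then*

$$\mathcal E_n(\mathcal M)\sim\frac{K\Lambda}{2\sqrt{\nu-\eta}}\,\frac{n^{-\kappa}}{\sqrt{\log n}},\qquad \mathcal E_n(\mathcal M^{\rm ad})\asymp\frac{n^{-\kappa}}{\sqrt{\log n}}.$$

*(b) If $\eta=\nu-\frac12$, then*

$$\mathcal E_n(\mathcal M)\sim\mathcal E_n(\mathcal M^{\rm ad})\sim\sqrt{\frac\pi2}\,\frac K{\log n}.$$

*(c) If $\eta<\nu-\frac12$, then $\inf_n\mathcal E_n(\mathcal M^{\rm ad})>0$, and no estimator is consistent at every model in $\mathcal M^{\rm ad}$.*

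**Example 2.3.** Take Kolmogorov's value $\nu=\frac56$, and let $q$ be proportional to $g^2$, so that $\eta=\frac23$. Both criteria in (1.1) hold for $p=2$, yet the minimax rate is $n^{-1/3}/\sqrt{\log n}$.

If instead $\eta=1<\nu$, then $\varphi=\mathbf 1_{(0,1]}$ and $\|w*\varphi\|_1=\|w\|_1$. In this case the constant is explicit: $\Lambda=\|\chi\|_2^{-1}=\sqrt{\Gamma(2H+1)\sin\pi H}$.

### 2.3 Fractional differences

Let $W_s=\sqrt nB_{s/n}$ and $W(f)=\int f\,dW$. Put

$$\pi_i^n=\pi_ie^{-\rho i/n},\qquad g_n(s)=n^{\nu-1}g(s/n),\qquad q_n(s)=n^{\eta-1}q(s/n),$$

and let $\chi_n=\pi^n*g_n$ and $\varphi_n=\pi^n*q_n$. Then $\varphi_n(s)=e^{-\rho s/n}\varphi(s)$, and we set $\varphi_\infty=\varphi$. A change of variables gives

$$U_j:=n^H\sum_{i\ge0}\pi_i^n(Y_{(j-i)/n}-\mu)=\int\chi_n(j-s)\sigma_{s/n}\,dW_s+n^{-\kappa}\int\varphi_n(j-s)a_{s/n}\,ds.\tag{2.2}$$

With the convention $\hat f(\omega)=\int f(s)e^{-i\omega s}ds$, we have

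$$\hat\chi_n(\omega)=\frac{(1-e^{-\rho/n-i\omega})^\eta}{(\lambda/n+i\omega)^\nu}.\tag{2.3}$$

The next lemma is proved in Appendix A.

**Lemma 2.4.** *Let $0\le\kappa<\frac12$.*

*(i) We have $\varphi\in L^1$, $|\varphi_n|\le|\varphi|$ and $\varphi_n\to\varphi$ in $L^1$. If $w^{(\ell)}=\ell^{-1}\mathbf 1_{\{0,\dots,\ell-1\}}$, then $\|w^{(\ell)}*\varphi\|_1\to1$ as $\ell\to\infty$.*

*(ii) For finitely supported $w$, $\|w*\chi_n\|_2\ge c\|w\|_2$. If $\kappa>0$, then $\chi_n\to\chi$ in $L^2$. If $\kappa=0$, then*

$$|\hat\chi_n(\omega)|^2=|\omega|^{-1}+O(1+n^{-1}\omega^{-2}),\qquad n^{-1}\le|\omega|\le1,\tag{2.4}$$

*and the other frequencies contribute $O(1)$ to $\|\chi_n\|_2^2$. In that case $\|\chi_n\|_2^2=\pi^{-1}\log n+O(1)$.*

*(iii) For integers $l$, $\int s^2(\chi_n(s+l)-\chi_n(s))^2ds\le Cl^2\|\chi_n\|_2^2$.*

*(iv) For large $n$, including $n=\infty$, there are $\psi^n\in\ell^1(\mathbb N_0)$ with $\psi^n\to\psi^\infty$ in $\ell^1$, $\sum_i\psi_i^\infty=1$, and the following property. If $x_j=0$ for $j\le0$, the function $\alpha$ that equals $(\psi^n*x)_j$ on $(j-1,j]$ satisfies $\int\varphi_n(j-s)\alpha_s\,ds=x_j$ for all $j$. Moreover, for $w$ finitely supported in $\mathbb N$,*

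$$\|w\|_1\le C\int_0^\infty\Big|\sum_jw_j\varphi_n(j-s)\Big|\,ds.\tag{2.5}$$

We also use three standard Gaussian inequalities (Adler and Taylor, 2007; Boucheron, Lugosi and Massart, 2013).

- *Poincaré.* A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathrm E|\nabla F|^2$.
- *Concentration.* If $F$ is $s$-Lipschitz, then $\mathrm P\{F-\mathrm EF>x\}\le e^{-x^2/(2s^2)}$ for $x>0$.
- *Sudakov–Fernique.* If centred Gaussian vectors satisfy $\mathrm E(Z_i-Z_j)^2\ge\mathrm E(Z_i'-Z_j')^2$ for all $i,j$, then $\mathrm E\max Z_i\ge\mathrm E\max Z_i'$.

## 3 Realised relative ranges

### 3.1 Definition and error bound

Let $0\le\kappa<\frac12$. Choose $\beta\in(0,1-2\kappa)$ and a non-zero sequence $w$ finitely supported in $\mathbb N_0$. If $\kappa=0$, we require $\sum_iw_i=1$. The observable counterpart of (2.2) is

$$D_j=n^H\sum_{i=0}^j\pi_i^n(Y_{(j-i)/n}-Y_0),\qquad 0\le j\le n,$$

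with $D_j=0$ for $j<0$. Put $k=\lfloor n^\beta\rfloor$, $N=\lfloor n/k\rfloor$ and $j_b=(b-1)k$. Block $b$ consists of the integers in $(j_b,j_b+k]$.

Let $\mathcal R_b$ be the range, that is, the maximum minus the minimum, of $w*D$ over block $b$. The *realised relative range* is

$$\hat\theta_n=\frac{\sum_{\sqrt N<b\le tN}\mathcal R_b^p}{\sum_{\sqrt N<b\le N}\mathcal R_b^p},$$

with $0/0=0$. It is self-scaling: the factor $n^H$ cancels, and neither $K$ nor the moments of a Gaussian range are needed to compute it.

**Theorem 3.1.** *With $\kappa$, $\beta$ and $w$ as above, define*

$$M_n=\begin{cases}\|w*\chi\|_2\sqrt{2\beta\log n},&\kappa>0,\\ \sqrt{2/\pi}\;\beta\log n,&\kappa=0.\end{cases}$$

*Then for every $\varepsilon>0$,*

$$\sup_{\mathcal M}\mathrm P\Big\{|\hat\theta_n-\theta(\sigma)|>(1+\varepsilon)\frac{K\|w*\varphi\|_1}{n^\kappa M_n}J(\sigma)\Big\}\to0.$$

The upper bounds of Theorem 2.2 follow by taking $\beta$ close to $1-2\kappa=2(\nu-\eta)$. For $\kappa>0$ we choose $w$ nearly optimal in (2.1). For $\kappa=0$ we choose $w=w^{(\ell)}$ with $\ell$ large.

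The proof compares $\mathcal R_b$ with the range $R_b$, over block $b$, of the stationary Gaussian sequence $Z_j=W((w*\chi_n)(j-\cdot))$. Appendix B establishes the following bound.

**Lemma 3.2.** *We have $\mathrm ER_b\ge(2+o(1))M_n$.*

### 3.2 Proof of Theorem 3.1

All estimates are uniform over $\mathcal M$ and over $\sqrt N<b\le N$. Write $\sigma_{(b)}=\sigma_{j_b/n}$. By the choice of $\beta$, the quantity $n^\kappa N^{-1/2}$ tends to zero as a power of $n$.

*Step 1: the unobserved past.* For $u>0$, Plancherel's identity gives $\|g(\cdot+u)-g\|_2\le Cu^H$. Also

$$\|q(\cdot+u)-q\|_1\le C\min\{1,u^{\min\{\eta,1\}}\}\le Cu^H.$$

Hence $\|Y_{-u}-Y_0\|_{L^r}\le Cu^H$ for each $r$, by the Burkholder–Davis–Gundy (BDG) inequality.

Up to a term that does not depend on $j$, the difference $U_j-D_j$ equals

$$E_j=n^H\sum_{l\ge1}\pi_{j+l}^n(Y_{-l/n}-Y_0).$$

From $|\pi_i|\le Ci^{-1-\eta}$ and $\pi_{i+1}-\pi_i=-\frac{1+\eta}{i+1}\pi_i$ we get $|\pi_{i+1}^n-\pi_i^n|\le Ci^{-2-\eta}$. Therefore

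$$\|E_{j+1}-E_j\|_{L^r}\le C\sum_{l\ge1}(j+l)^{-2-\eta}l^H\le Cj^{-1-\kappa}.$$

The range of $w*E$ over block $b$ thus has $L^r$ norm at most

$$Ck(k\sqrt N)^{-1-\kappa}\le Cn^{-\kappa}N^{-(1-\kappa)/2}=o(n^{-\kappa}).$$

*Step 2: freezing the volatility.* For $j$ in block $b$, let

$$f_j(s)=(w*\chi_n)(j-s)-(w*\chi_n)(j_b-s).$$

This function vanishes for $s>j_b+k$. By Lemma 2.4(iii),

$$\int\Big(1+\frac{(s-j_b)^2}{k^2}\Big)f_j(s)^2ds\le C\|\chi_n\|_2^2.\tag{3.1}$$

Let $I_0=(j_b-k,j_b+k]$ and $I_m=(j_b-2^mk,\,j_b-2^{m-1}k]$ for $m\ge1$. Let $s_m$ be the left endpoint of $I_m$. The contribution of $I_m$ to $\int f_j(s)\sigma_{s/n}dW_s-\sigma_{(b)}W(f_j)$ is

$$\int_{I_m}f_j(s)(\sigma_{s/n}-\sigma_{s_m/n})\,dW_s+(\sigma_{s_m/n}-\sigma_{(b)})\,W(f_j\mathbf 1_{I_m}).$$

By the BDG and Hölder inequalities and (3.1), its $L^r$ norm is at most $C(2^m/N)^{1/2}2^{-m}\|\chi_n\|_2$. Summing over $m$ gives $CN^{-1/2}\|\chi_n\|_2$. Taking the maximum over $j$ costs a factor $k^{1/r}$. The result is $o(n^{-\kappa})$ in $L^r$ for large $r$, and hence for every $r$.

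The skewness term contributes at most $Kn^{-\kappa}\|w*\varphi_n\|_1$ in absolute value to each $(w*U)_j$. Together with Step 1, this gives

$$|\mathcal R_b-\sigma_{(b)}R_b|\le2Kn^{-\kappa}\|w*\varphi\|_1(1+\epsilon_b),\tag{3.2}$$

where $\epsilon_b\to0$ in every $L^r$.

*Step 3: averaging over blocks.* Let $m_n=\|R_b\|_{L^p}$, which does not depend on $b$, and put $\bar R_b=R_b/m_n$. The range $R_b$ is a $C\|\chi_n\|_2$-Lipschitz function of the Gaussian noise. By Lemmas 2.4(ii) and 3.2, $\|\chi_n\|_2=o(\mathrm ER_b)$. Concentration therefore gives $\bar R_b\to1$ in every $L^r$. A union bound gives $m_n\le C\log n$.

The gradient of $R_b$ is $F_b=f_i-f_j$, where $i$ and $j$ are the locations of the maximum and the minimum. So $F_b$ satisfies (3.1), with a larger constant. The sum $\sum_b(1+(s-j_b)^2/k^2)^{-1}$ is bounded in $s$. The Cauchy–Schwarz inequality then yields

$$\Big\|\sum_bc_bF_b\Big\|_2^2\le C\|\chi_n\|_2^2\sum_bc_b^2$$

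for all real $c_b$. By the Poincaré inequality, for every set $I$ of blocks,

$$\operatorname{Var}\sum_{b\in I}\bar R_b^p\le C\frac{\|\chi_n\|_2^2}{m_n^2}\sum_{b\in I}\mathrm E\bar R_b^{2p-2}\le C|I|.\tag{3.3}$$

Let $[b]_l$ be the first element of the dyadic interval of length $2^l$ in $\mathbb N$ that contains $b$. Then

$$\sigma_{(b)}^p=\sigma_{(1)}^p+\sum_{0\le l<\log_2N}\big(\sigma^p_{([b]_l)}-\sigma^p_{([b]_{l+1})}\big).$$

The $l$th difference has $L^2$ norm at most $C(2^l/N)^{1/2}$, and it is constant in $b$ on each of at most $2N2^{-l}$ intervals. Apply Cauchy–Schwarz and (3.3) on each of these intervals. Every level contributes at most $C\sqrt N$, so

$$\mathrm E\Big|\frac1N\sum_{b\in I}\sigma_{(b)}^p(\bar R_b^p-1)\Big|\le CN^{-1/2}\log N.\tag{3.4}$$

No independence between $\sigma$ and $W$ is used here.

*Step 4: the ratio.* Put $e_n=2K\|w*\varphi\|_1/(n^\kappa m_n)$. Then $e_n\to0$ and $N^{-1/2}\log N=o(e_n)$. By (3.2),

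$$\mathcal R_b/m_n=\sigma_{(b)}\bar R_b+e_nu_b,\qquad |u_b|\le1+\epsilon_b.$$

The mean value theorem and the convergence $\bar R_b\to1$ give, in $L^1$,

$$(\mathcal R_b/m_n)^p=\sigma_{(b)}^p\bar R_b^p+pe_n\sigma_{(b)}^{p-1}u_b+o(e_n).$$

The Riemann sum errors for $\sigma^p$, including those from the omitted blocks, are $O(N^{-1/2})$ in $L^1$. With (3.4), this shows that for $\tau\in\{t,1\}$,

$$S_\tau:=\frac1N\sum_{\sqrt N<b\le\tau N}\Big(\frac{\mathcal R_b}{m_n}\Big)^p=\int_0^\tau\sigma_s^p\,ds+\frac{pe_n}N\sum_{\sqrt N<b\le\tau N}\sigma_{(b)}^{p-1}u_b+o_{\mathrm P}(e_n).$$

Consequently

$$|\hat\theta_n-\theta|=\frac{|S_t-\theta S_1|}{S_1}\le\frac{pe_n}{NS_1}\sum_b\sigma_{(b)}^{p-1}|\mathbf 1_{\{b\le tN\}}-\theta|+o_{\mathrm P}(e_n)=e_n\big(J(\sigma)+o_{\mathrm P}(1)\big).$$

Finally, $m_n\ge\mathrm ER_b\ge(2+o(1))M_n$. ∎

## 4 Lower bounds

### 4.1 Reduction to hiding a perturbation of the volatility

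Take $\mu=0$, and call $(\sigma,a)=(1,0)$ the *reference model*. Let $h$ be smooth with compact support in $(0,1)$ and $|h|\le1$. For small $d>0$, the volatilities $\sigma^\pm=1\pm dh$ satisfy Assumption 2.1.

Suppose that two models with these volatilities have observation laws at total variation distance less than $\frac12$. They cannot assign probability at least $\frac34$ to two disjoint events, one each. Hence

$$\mathcal E_n\ge\frac{\theta(\sigma^+)-\theta(\sigma^-)}{J(\sigma^+)+J(\sigma^-)}=d\,\frac{\int_0^1(\mathbf 1_{\{s\le t\}}-t)h(s)\,ds}{\int_0^1|\mathbf 1_{\{s\le t\}}-t|\,ds}+O(d^2).\tag{4.1}$$

The ratio of integrals can be made arbitrarily close to one by the choice of $h$.

We say that a positive sequence $d_n\to0$ *can be hidden* in a class if the following holds for every such $h$ and both signs. The class contains models with $\sigma=1\pm d_nh$ whose observation laws are within $o(1)$ of the reference law in total variation. By (4.1), this implies $\mathcal E_n\ge(1+o(1))d_n$ for that class.

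The filter $\pi^n$ has a summable causal inverse, so the observations are a fixed function of $(U_j)_{j\le n}$. It suffices to compare the laws of that sequence. Write

$$h_n(s)=h(s/n),\qquad \xi_j=W(\chi_n(j-\cdot)),\qquad \zeta_j=W(h_n\chi_n(j-\cdot)).$$

Let $\sigma=1+dh$ and $a_{s/n}=n^\kappa\alpha_s$, where $\alpha$ vanishes outside $(0,n]$. Then (2.2) reads

$$U_j=\xi_j+d\zeta_j+(S\alpha)_j,\qquad (S\alpha)_j=\int_0^n\varphi_n(j-s)\alpha_s\,ds.\tag{4.2}$$

In particular $U_j=\xi_j$ for $j\le0$.

### 4.2 The exact constant for $0<\kappa<\frac12$

Cancelling all of $d\zeta$ would not give the factor $1-2\kappa$ in the constant. We cancel only its projection onto the set of admissible skewness terms, and show that the remainder cannot be detected.

**Proposition 4.1.** *Let $0<\kappa<\frac12$, $\beta>1-2\kappa$ and $\varepsilon\in(0,\frac12)$. Then*

$$d_n=\frac{1-\varepsilon}{1+\varepsilon}\,\frac{K\Lambda\,n^{-\kappa}}{\sqrt{2\beta\log n}}$$

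*can be hidden in $\mathcal M$.*

Letting $\beta\downarrow1-2\kappa$ and $\varepsilon\downarrow0$ gives the lower bound for $\mathcal M$ in Theorem 2.2(a).

The proposition rests on two lemmas. The first combines convexity with the classical Gaussian change of variables formula (cf. Ramer, 1974).

**Lemma 4.2.** *Let $(X,X')$ be centred and jointly Gaussian in $\mathbb R^n\times\mathbb R^n$, with $\operatorname{Cov}X=I$ and $\operatorname{Cov}X'\le I$. Let $\Pi$ be the nearest point projection onto a compact convex set $\mathcal C\ni0$. For $|d|\le\frac12$ and $0<\varepsilon\le\frac12$,*

$$d_{\rm TV}\big(X+d(X'-\Pi X'),\,X\big)^2\le\frac{d^2}\varepsilon\,\mathrm E\operatorname{dist}\big(X',(1-\varepsilon)\mathcal C\big)^2.$$

*Proof.* The map $u(x)=x-\Pi x$ is 1-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(x,\mathcal C)^2$. Its mollifications $v$ converge to $u$ uniformly, and they have symmetric Jacobians with $0\le Dv\le I$.

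Write $X=PV$ and $X'=MV$, where $V$ is standard Gaussian in $\mathbb R^{2n}$, $P$ selects the first $n$ coordinates, and $\|M\|\le1$. The map $T(x)=x+dP^\top v(Mx)$ is a diffeomorphism. Put $Q=P^\top Dv(X')M$.

By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of $T(V)$ from $V$ equals

$$\mathrm E\Big\{\frac{|T(V)|^2-|V|^2}2-\log\det(I+dQ)\Big\}=\mathrm E\Big\{\frac{d^2}2|v(X')|^2+d\operatorname{tr}Q-\log\det(I+dQ)\Big\}.$$

Since $\|Q\|\le1$ and $|d|\le\frac12$, the power series of the logarithm gives

$$|d\operatorname{tr}Q-\log\det(I+dQ)|\le d^2\|Q\|_{\rm HS}^2.$$

Since $(Dv)^2\le Dv$, another integration by parts gives

$$\mathrm E\|Q\|_{\rm HS}^2\le\mathrm E\operatorname{tr}\big(M^\top Dv(X')M\big)=\mathrm E\langle v(X'),X'\rangle.$$

Apply Pinsker's inequality and let $v\to u$. Total variation is lower semicontinuous under weak convergence, so the squared distance in the statement is at most

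$$\tfrac12d^2\,\mathrm E\big\{\tfrac12|u(X')|^2+\langle u(X'),X'\rangle\big\}.\tag{4.3}$$

Now fix $x$, write $u=u(x)$, and put $s=\langle u,\Pi x\rangle=\max_{y\in\mathcal C}\langle u,y\rangle\ge0$. Then $\langle u,x\rangle=|u|^2+s$. For every $y\in(1-\varepsilon)\mathcal C$,

$$|x-y|^2\ge2\langle u,x-y\rangle-|u|^2\ge|u|^2+2\varepsilon s\ge2\varepsilon\langle u,x\rangle.$$

Insert this and $|u|^2\le\langle u,x\rangle$ into (4.3). ∎

For the rest of this subsection we regard $\zeta$ and $S\alpha$ as vectors indexed by $1\le j\le n$. The set $\mathcal C_z=\{S\alpha:\|\alpha\|_\infty\le z\}$ is compact and convex.

**Lemma 4.3.** *Let $0<\kappa<\frac12$, $\beta,\varepsilon>0$ and $y=\Lambda^{-1}\sqrt{2\beta\log n}$. In the Euclidean distance,*

$$\mathrm E\operatorname{dist}(\zeta,\mathcal C_{(1+\varepsilon)y})^2\le n^{1-\beta+o(1)}.$$

*Proof.* For $w\in\mathbb R^n$ put $F_w(s)=\sum_jw_j\varphi_n(j-s)$. The support function of $\mathcal C_z$ is $z\|F_w\|_{L^1(0,n)}$. Therefore

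$$\operatorname{dist}(\zeta,\mathcal C_z)=\sup_{\|w\|_2\le1}\big(\langle w,\zeta\rangle-z\|F_w\|_{L^1(0,n)}\big).\tag{4.4}$$

We first localise $w$. Fix an integer $m$, and put $I_i=(i,i+m]$ and $w^i=m^{-1}w\mathbf 1_{I_i}$ for $0\le i<n$. For large $n$ we have $\zeta_j=0$ when $j\le m$, because $h$ vanishes near zero. Thus $\langle w,\zeta\rangle=\sum_i\langle w^i,\zeta\rangle$. Further,

$$\|F_{w^i}\|_1\le\frac1m\int_{I_i}|F_w|+\frac1m\sum_j|w_j|\int|\varphi(j-s)|\,|\mathbf 1_{I_i}(j)-\mathbf 1_{I_i}(s)|\,ds.$$

We have $\sum_i|\mathbf 1_{I_i}(j)-\mathbf 1_{I_i}(s)|\le2\min\{m,|j-s|+1\}$, and $F_w$ vanishes beyond $n$. Summing over $i$ gives

$$\sum_i\|F_{w^i}\|_1\le\|F_w\|_{L^1(0,n)}+2\|w\|_1\int_0^\infty|\varphi(s)|\min\Big\{1,\frac{s+1}m\Big\}ds.$$

The last integral tends to zero as $m\to\infty$. By (2.5), we can fix $m$, independently of $n$ and $w$, so that

$$\sum_i\|F_{w^i}\|_1\le(1+\varepsilon)\|F_w\|_{L^1(0,n)}.\tag{4.5}$$

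Next, let $G_i$ be the supremum of $\langle v,\zeta\rangle$ over $v\in\mathbb R^n$ supported in $I_i$ with $\|F_v\|_1\le1$. Such $v$ satisfy $\|v\|_1\le C$ by (2.5), so $\mathrm EG_i\le Cm$. The bound $|h|\le1$, the convergence of $\varphi_n$ and $\chi_n$, and (2.1) give

$$\|\langle v,\zeta\rangle\|_{L^2}\le\Big\|\sum_jv_j\chi_n(j-\cdot)\Big\|_2\le\Lambda^{-1}+o(1),$$

uniformly in $v$ and $i$. By Gaussian concentration,

$$\mathrm E(G_i-y)_+^2\le e^{-(1+o(1))\Lambda^2y^2/2}=n^{-\beta+o(1)}.$$

Finally, $\sum_i\|F_{w^i}\|_1^2\le\|\varphi\|_1^2\sum_i\|w^i\|_1^2\le\|\varphi\|_1^2\|w\|_2^2$. Together with (4.5), this yields

$$\langle w,\zeta\rangle\le\sum_iG_i\|F_{w^i}\|_1\le(1+\varepsilon)y\|F_w\|_{L^1(0,n)}+\|\varphi\|_1\|w\|_2\Big(\sum_i(G_i-y)_+^2\Big)^{1/2}.$$

The lemma follows from (4.4). ∎

*Proof of Proposition 4.1.* Let $\xi'$ be $(\xi_1,\dots,\xi_n)$ minus its conditional mean given $(\xi_j)_{j\le0}$, and let $\Sigma=\operatorname{Cov}\xi'$. The pair $(\xi',\zeta)$ is independent of $(\xi_j)_{j\le0}$.

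The number $w^\top\Sigma w$ is the infimum of $\operatorname{Var}\sum_{j\le n}w_j\xi_j$ over finitely supported extensions of $w$ to $j\le0$. So Lemma 2.4(ii) gives $\Sigma\ge cI$. Conditioning on the whole past of $W$ instead shows that

$$w^\top\Sigma w\ge\int_0^n\Big(\sum_{j=1}^nw_j\chi_n(j-s)\Big)^2ds\ge\operatorname{Var}\langle w,\zeta\rangle.$$

Put $z=(1+\varepsilon)y/(1-\varepsilon)$, with $y$ as in Lemma 4.3, so that $n^\kappa d_nz=K$. Let $\Pi$ be the projection onto $\mathcal C_z$ in the norm $|\Sigma^{-1/2}\cdot|$. Choose $\alpha^*$ measurably in $\zeta$, with $\|\alpha^*\|_\infty\le z$ and $S\alpha^*=\Pi\zeta$. For example, take the solution of least $L^2$ norm.

For $d=\pm d_n$, set $\alpha=-d\alpha^*$. Then $|a|\le K$, and (4.2) becomes

$$U_j=\xi_j+d(\zeta-\Pi\zeta)_j,\qquad 1\le j\le n.$$

Condition on $(\xi_j)_{j\le0}$ and apply Lemma 4.2 to $\Sigma^{-1/2}\xi'$, $\Sigma^{-1/2}\zeta$ and $\Sigma^{-1/2}\mathcal C_z$. By $\Sigma\ge cI$ and Lemma 4.3, the squared total variation distance from the reference law is at most

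$$Cd_n^2\,n^{1-\beta+o(1)}=n^{1-2\kappa-\beta+o(1)}\to0.\qquad∎$$

### 4.3 Adapted skewness terms and the critical case

An adapted skewness term cannot cancel noise that arrives just before an observation. It can, however, correct the variance contributed by each sampling interval, and that is enough.

**Proposition 4.4.** *If $0<\kappa<\frac12$, then $cn^{-\kappa}/\sqrt{\log n}$ can be hidden in $\mathcal M^{\rm ad}$ for some $c>0$. If $\kappa=0$, then $c/\log n$ can be hidden in $\mathcal M^{\rm ad}$ for every $c\in(0,K\sqrt{\pi/2})$.*

*Proof.* For $1\le j\le n$ and $\varepsilon\in(0,1)$, put

$$e_j=\chi_n(j-\cdot)\mathbf 1_{(j-1,j]},\qquad e_j^\varepsilon=e_j\mathbf 1_{(j-1,j-\varepsilon]}.$$

On $(0,1)$ we have $\chi_n=g_n$. Hence $\tau=\sup_n\|e_j-e_j^\varepsilon\|_2/\|e_j\|_2$ tends to zero with $\varepsilon$. Fix $\varepsilon$ such that $\tau\le\frac12$. Let $n$ be large and $|d|$ small.

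*Step 1: correcting the variance within an interval.* Consider

$$v_j(x)=(1+dh_n)e_j+(x-dh_n(j))e_j^\varepsilon.$$

It differs from $e_j+xe_j^\varepsilon$ by at most $2\tau|d|\,\|e_j\|_2$ in $L^2$. For small $x$, the difference $\|e_j+xe_j^\varepsilon\|_2-\|e_j\|_2$ has the sign of $x$ and modulus at least $\frac12|x|\,\|e_j\|_2$. By the intermediate value theorem, there is $|x_j|\le4\tau|d|$ such that $v_j=v_j(x_j)$ satisfies

$$\|v_j\|_2=\|e_j\|_2,\qquad \|v_j-e_j\|_2\le6\tau|d|\,\|e_j\|_2.$$

Let $O$ act on each $L^2((j-1,j])$ as the plane rotation taking $e_j$ to $v_j$, and as the identity outside $(0,n]$. Then $O$ is orthogonal and $\|O-I\|\le6\tau|d|$. In particular, the sequence $\tilde\xi_j=W(O\chi_n(j-\cdot))$ has the same law as $\xi$.

Define the predictable process

$$\alpha_s^{(1)}=\frac{(x_j-dh_n(j))\,W(e_j^\varepsilon)}{\int_0^\varepsilon\varphi_n},\qquad s\in(j-\varepsilon,j],\quad1\le j\le n,$$

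with $\alpha^{(1)}=0$ elsewhere. Its values are centred Gaussian with standard deviation at most $C_\varepsilon|d|$.

*Step 2: correcting the conditional mean.* Put

$$\Delta_j=\tilde\xi_j-\xi_j-d\zeta_j-(S\alpha^{(1)})_j.$$

This vanishes for $j\le0$. For $1\le j\le n$ it is linear in $W$, and the increments on $(j-1,j]$ contribute

$$W(v_j)-W((1+dh_n)e_j)-(x_j-dh_n(j))W(e_j^\varepsilon)=0.$$

So $\Delta_j$ depends only on $W$ up to time $j-1$. Let $\alpha^{(2)}=(\psi^n*\Delta)_j$ on $(j-1,j]$, for $1\le j\le n$. This process is predictable, and $S\alpha^{(2)}=\Delta$ by Lemma 2.4(iv).

With $\alpha=\alpha^{(1)}+\alpha^{(2)}$, equation (4.2) gives $U_j=\tilde\xi_j$ for all $j\le n$. The observations therefore have exactly the reference law.

*Step 3: the size of $\alpha$.* We have

$$(\psi^n*\Delta)_j=W\big((O-I-dh_n)(\psi^n*\chi_n)(j-\cdot)\big)-(\psi^n*S\alpha^{(1)})_j.$$

Thus $\alpha$ takes $2n$ values on $(0,n]$. Each is centred Gaussian with standard deviation at most $|d|s_n$, where

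$$s_n=(1+6\tau)\|\psi^n*\chi_n\|_2+C_\varepsilon.$$

A union bound shows that $\|\alpha\|_\infty\le|d|s_n\sqrt{2\log n}$ with probability tending to one. Suppose that

$$|d|\le\frac{Kn^{-\kappa}}{s_n\sqrt{2\log n}}.\tag{4.6}$$

Truncating $a$ at $\pm K$ then gives a model in $\mathcal M^{\rm ad}$, and it changes the observations with probability $o(1)$.

If $\kappa>0$, then $s_n$ is bounded, which proves the first claim. Let $\kappa=0$. The Fourier series of $\psi^n$ converge uniformly to a continuous function that equals one at the origin. Lemma 2.4(ii) therefore gives $\|\psi^n*\chi_n\|_2^2\sim\pi^{-1}\log n$. The right-hand side of (4.6) is then asymptotic to

$$\frac{K\sqrt{\pi/2}}{(1+6\tau)\log n},$$

and $\tau$ can be taken arbitrarily small. ∎

This completes the proof of parts (a) and (b) of Theorem 2.2.

### 4.4 Below the critical value

*Proof of Theorem 2.2(c).* Since $\nu-\eta>\frac12$, the function $(\rho+z)^\eta(\lambda+z)^{-\nu}$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem it is the Laplace transform of some $f\in L^2(0,\infty)$, and $q*f=g$.

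Choose $h$ so that the ratio of integrals in (4.1) is positive, and put

$$V_s=\int_{-\infty}^sf(s-u)h(u)\,dB_u.$$

This Gaussian process is adapted and vanishes for $s\le0$. Since $|\hat f(\omega)|^2\le C|\omega|^{2\kappa-1}$ and $-1<\kappa<0$, Plancherel's identity gives $\mathrm E(V_s-V_u)^2\le C|s-u|^{2|\kappa|}$. So we may take $V$ continuous.

Fix $d>0$ so small that $\sigma^\pm=1\pm dh$ satisfy Assumption 2.1, that $\theta(\sigma^+)>\theta(\sigma^-)$, and that the event $\{d\sup_{[0,1]}|V|\le K\}$ has probability at least $\frac34$. Let $a^\pm$ be $\mp dV$ truncated at $\pm K$.

On this event, the stochastic Fubini theorem shows that both models produce the same observations as the reference model. Their total variation distance is thus at most $\frac14$ for every $n$. The two models do not depend on $n$, and their relative volatilities differ. This rules out consistency at both, and (4.1) gives the bound on $\mathcal E_n$. ∎

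## 5 Application to realised relative power variations

Write $\Delta_jY=Y_{j/n}-Y_{(j-1)/n}$ and $[Y]_t^{(p)}=\sum_{1\le j\le nt}|\Delta_jY|^p$. The estimator of BPS is

$$\tilde\theta_n=[Y]_t^{(p)}/[Y]_1^{(p)}.$$

A minimax bound alone does not contradict a central limit theorem for a fixed process. We now show that the central limit theorem fails in that sense too.

**Proposition 5.1.** *Let $\nu\in(\frac12,1)$, $\nu-\frac12\le\eta<\nu$, $p\ge1$ and $\sigma\equiv1$, so that $\theta=t$.*

*(a) For each large $n$ there is a predictable $a$ with $|a|\le K$ such that $\mathrm P\{|\tilde\theta_n-t|>cn^{-\kappa}\}\ge c$.*

*(b) There is a predictable $a$ with $|a|\le K$, not depending on $n$, such that $\sqrt n(\tilde\theta_n-t)$ is not tight.*

*Proof.* Let $G$ be the process of the reference model. The law of large numbers and the central limit theorem for its power variations (Barndorff-Nielsen, Corcuera and Podolskij, 2011, Theorems 3 and 4) give

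$$n^{pH-1}[G]_1^{(p)}\xrightarrow{\mathrm P}c_0>0,\qquad [G]_t^{(p)}/[G]_1^{(p)}=t+O_{\mathrm P}(n^{-1/2}).\tag{5.1}$$

Let $\mathcal A$ be the Banach space of bounded predictable processes that vanish outside $(t,1]$, with the supremum norm. For $a\in\mathcal A$ we have $[Y]_t^{(p)}=[G]_t^{(p)}$. Put $f(x)=p|x|^{p-1}\operatorname{sgn}x$. By convexity,

$$n^{pH-1}\big([Y]_1^{(p)}-[G]_1^{(p)}\big)\ge T_na:=n^{pH-1}\sum_{j=1}^nf(\Delta_jG)\,\Delta_jA.\tag{5.2}$$

For each sampling interval contained in $[t,1]$, let $b_i$ be the increment of $B$ over its first half, where $i$ is the index of the interval. Set $a^n=K\operatorname{sgn}b_i$ on its second half, and $a^n=0$ elsewhere. Then $\Delta_jA=\sum_{i\le j}c_{ij}\operatorname{sgn}b_i$ with deterministic coefficients $c_{ij}$.

Both $g$ and $q$ are decreasing on $(0,\infty)$. Hence $c_{ij}$ and $\operatorname{Cov}(\Delta_jG,b_i)$ are both negative for $i<j$. For $i=j$, we have $c_{jj}\asymp n^{-\eta}$, and the correlation of $\Delta_jG$ and $b_j$ is bounded below by a positive constant.

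Conditioning on $\Delta_jG$ shows that $\mathrm E\{f(\Delta_jG)\operatorname{sgn}b_i\}$ equals $\|\Delta_jG\|_{L^2}^{p-1}$ times an odd, strictly increasing function of the correlation. So every pair $(i,j)$ contributes a non-negative amount to $\mathrm ET_na^n$. Since $\|\Delta_jG\|_{L^2}\asymp n^{-H}$, the diagonal terms give

$$\mathrm ET_na^n\ge cn^{-\kappa}.$$

Also $|\Delta_jA|\le Cn^{-\eta}$, so $\|T_na^n\|_{L^2}\le Cn^{-\kappa}$. By the Paley–Zygmund inequality,

$$\mathrm P\{T_na^n\ge cn^{-\kappa}\}\ge c.\tag{5.3}$$

As $\kappa<\frac12$, part (a) follows from (5.1)–(5.3).

For (b), note that $\sqrt nT_n$ are continuous linear maps from $\mathcal A$ to $L^0$. Suppose that $(\sqrt nT_na)_n$ were tight for every $a\in\mathcal A$. By the Banach–Steinhaus theorem (Rudin, 1991, Theorems 2.4 and 2.6), tightness would be uniform over $\|a\|_\infty\le K$. This contradicts (5.3).

Hence $\sqrt nT_na$ is not tight for some $a$. After multiplying $a$ by a non-zero constant, we may assume that $|a|\le K$ and that $\sqrt nT_na$ is not bounded above in probability. If $\sqrt n(\tilde\theta_n-t)$ were tight, (5.1) would make the left-hand side of (5.2) $O_{\mathrm P}(n^{-1/2})$. This is a contradiction. ∎

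**Remark 5.2.** Let $p>1$ and $\nu-\frac{p-1}{2p}<\eta<\nu<1$. The process in (b) satisfies the negligibility condition (4.3) of BPS, by their Lemma C.1. Their Theorems 4.3 and 4.6 (in the numbering of the arXiv version) therefore need a stronger hypothesis on $A$. The case $A=0$ is unaffected.

For bounded $a$ and $\nu<1$, the condition $\eta>\nu$ suffices. Indeed, by Minkowski's inequality, the skewness term changes $(n^{pH-1}[Y]_t^{(p)})^{1/p}$ by $O(n^{H-\min\{\eta,1\}})=o(n^{-1/2})$, uniformly in $t\le1$.

## 6 Conclusion

For known gamma kernels and under Assumption 2.1, a skewness term with $\nu-\frac12\le\eta<\nu$ determines the accuracy with which relative volatility can be assessed. Realised relative ranges come arbitrarily close to the minimax constant throughout this range. This includes the critical point, where, for $\nu<1$, power variations are not even uniformly consistent. Below the critical point, consistent estimation is impossible.

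Three questions remain. For $\nu-\frac12<\eta<\nu$ we have found the rate, but not the constant, over adapted skewness terms. We have not treated unknown kernel parameters. Our lower bounds also let $a$ vary separately from $\sigma$, so they do not cover the constrained specification $a=\sigma^2$.

## Appendix A. Properties of the differenced kernels

*Proof of Lemma 2.4.* (i) It is classical that $\varphi\in L^1$ for every $\eta>0$ (Westphal, 1974; Samko, Kilbas and Marichev, 1993, §20). Dominated convergence gives $\varphi_n\to\varphi$ in $L^1$.

We have $\hat\varphi_n(\omega)=(1-e^{-z})^\eta z^{-\eta}$ with $z=\rho/n+i\omega$. In the limit, $\hat\varphi(0)=1$ and $\hat\varphi(2\pi m)=0$ for integers $m\ne0$. Hence $\sum_j\varphi(s+j)=1$ almost everywhere. For every $f\in L^1$,

$$\|w^{(\ell)}*f\|_1\to\int_0^1\Big|\sum_jf(s+j)\Big|\,ds.$$

This is immediate for compactly supported $f$ and extends to $L^1$ by density. Take $f=\varphi$.

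(ii) By (2.3), uniformly in $n$,

$$|\hat\chi_n(\omega)|^2\asymp(n^{-1}+|\omega|)^{2\kappa-1}\quad(|\omega|\le\pi),\qquad |\hat\chi_n(\omega)|^2\le C|\omega|^{-2\nu}\quad(|\omega|>\pi).$$

The first expression is bounded below because $\kappa<\frac12$. Plancherel's identity then gives $\|w*\chi_n\|_2\ge c\|w\|_2$.

For $\kappa>0$, these bounds and dominated convergence show that $\chi_n$ converges in $L^2$. The limit is the pointwise limit $\chi$.

For $\kappa=0$, they show that the frequencies outside $n^{-1}\le|\omega|\le1$ contribute $O(1)$. Inside this range, both $|1-e^{-\rho/n-i\omega}|/|\omega|$ and $|\lambda/n+i\omega|/|\omega|$ are bounded away from zero and equal $1+O(|\omega|+(n|\omega|)^{-1})$. This gives (2.4).

(iii) Logarithmic differentiation of (2.3) gives $|\hat\chi_n'(\omega)|\le C|\hat\chi_n(\omega)|/|1-e^{i\omega}|$. Also $|e^{il\omega}-1|\le|l|\,|e^{i\omega}-1|$. The derivative of $(e^{il\omega}-1)\hat\chi_n(\omega)$ is therefore at most $C|l|\,|\hat\chi_n(\omega)|$ in modulus. Apply Plancherel's identity.

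(iv) Put $\Phi_i^n=\int_i^{i+1}\varphi_n$. If $\alpha$ equals $\alpha_j$ on $(j-1,j]$, then $\int\varphi_n(j-s)\alpha_s\,ds=(\Phi^n*\alpha)_j$. So we must invert $\Phi^n$ in the Banach algebra $\ell^1(\mathbb N_0)$.

For $|z|<1$,

$$\Phi(z):=\sum_i\Phi_i^\infty z^i=\frac{(1-z)^\eta}{\Gamma(\eta+1)}\sum_{i\ge0}c_iz^i,\qquad c_i=(i+1)^\eta-i^\eta.$$

The function $\Phi$ is continuous on the closed unit disc, and $\Phi(1)=1$. We show that it has no zeros there, using the Eneström–Kakeya argument. If a sequence $b_i$ decreases strictly to zero, then

$$(1-z)\sum_{i\ge0}b_iz^i=\sum_{i\ge1}(b_{i-1}-b_i)(1-z^i),$$

and the right-hand side has positive real part for $|z|\le1$, $z\ne1$. There are three cases.

- For $\eta<1$, take $b_i=c_i$.
- For $\eta=1$, we have $\Phi\equiv1$.
- For $1<\eta<\frac32$, take $b_0=1$ and $b_i=c_i-c_{i-1}$, so that $\sum b_iz^i=(1-z)\sum c_iz^i$. This sequence decreases strictly to zero, because $b_1=2^\eta-2<1$ and $x^{\eta-2}$ decreases strictly to zero.

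By Wiener's lemma, the reciprocal of an absolutely convergent power series without zeros in the closed disc is again such a series. So $\Phi^\infty$ has an inverse $\psi^\infty$, and $\sum_i\psi_i^\infty=1/\Phi(1)=1$. Since $\Phi^n\to\Phi^\infty$ in $\ell^1$, the inverses $\psi^n$ exist for large $n$ and converge to $\psi^\infty$.

For (2.5), take $x_j=\operatorname{sgn}w_j$. The corresponding $\alpha$ satisfies $\|\alpha\|_\infty\le\|\psi^n\|_1$, and

$$\|w\|_1=\int_0^\infty\alpha_s\sum_jw_j\varphi_n(j-s)\,ds.\qquad∎$$

## Appendix B. The expected Gaussian range

*Proof of Lemma 3.2.* By symmetry and stationarity, $\mathrm ER_b=2\,\mathrm E\max_{0\le j<k}Z_j$.

Let $\kappa>0$. Since $w*\chi_n\to w*\chi$ in $L^2$, the covariances of $Z$ converge uniformly in the lag. Their limits vanish as the lag tends to infinity. Given $\varepsilon\in(0,1)$, there is therefore an integer $M$ such that, for large $n$,

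$$\mathrm E(Z_i-Z_j)^2\ge2(1-\varepsilon)^2\|w*\chi\|_2^2\qquad\text{when }|i-j|\ge M.$$

Compare $Z_0,Z_M,Z_{2M},\dots$ with independent Gaussian variables. The Sudakov–Fernique inequality gives

$$\mathrm E\max_{j<k}Z_j\ge(1-\varepsilon+o(1))\,\|w*\chi\|_2\sqrt{2\log k}.$$

Let $\kappa=0$. The sequence $Z$ is now logarithmically correlated. We compare it with a branching random walk, following the usual tree approach to such fields (cf. Bolthausen, Deuschel and Giacomin, 2001). Since $\sum_iw_i=1$, (2.4) gives, for $1\le l\le n$,

$$\mathrm E(Z_l-Z_0)^2\ge\frac2\pi\int_{1/l}^1\frac{1-\cos l\omega}\omega\,d\omega-C\ge\frac2\pi\log l-C'.$$

Fix a large integer $M$, and put

$$v=\pi^{-1}\log M-C'>0,\qquad r=\Big\lfloor\frac{\log k}{\log(2M)}\Big\rfloor-1.$$

Consider the integers $j=\sum_{i=1}^rx_i(2M)^i<k$ with digits $x_i\in\{0,\dots,M-1\}$. If the highest digit in which $j$ and $j'$ differ is the $i$th, then $|j-j'|\ge M^i$. Consequently $\mathrm E(Z_j-Z_{j'})^2\ge2iv$.

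The right-hand side is the variance of the difference between the corresponding leaves of an $M$-ary branching random walk with $r$ generations and $N(0,v)$ steps. Following the largest step in each generation shows that the expected maximum of this walk is at least $r\sqrt v\,\gamma_M$. Here $\gamma_M\sim\sqrt{2\log M}$ is the expected maximum of $M$ independent standard Gaussian variables. By the Sudakov–Fernique inequality,

$$\liminf_{n\to\infty}\frac{\mathrm E\max_{j<k}Z_j}{\log k}\ge\frac{\sqrt v\,\gamma_M}{\log(2M)},$$

and the right-hand side tends to $\sqrt{2/\pi}$ as $M\to\infty$. In both cases the lemma follows from $\log k\sim\beta\log n$. ∎
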